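# Clearing Two-Layer Energy-Sharing Markets under Exact AC Power Flow in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer energy-sharing market with voltage limits can be reduced to a single mixed-integer program. The conic version of this program may return a physically impossible outcome, and neither it nor the nonconvex version has a polynomial running-time bound. This paper gives an approximation scheme for the unrelaxed bilevel problem on radial networks that satisfy a checkable loading condition. For $M$ prosumers, $N$ buses and fixed conditioning parameters, it takes $O(M\log M+N\varepsilon^{-14})$ operations. Its output satisfies the market equilibria, the energy balance, the AC equations and all operating limits exactly. Its loss exceeds that of the best outcome with security margin $\varepsilon$ by at most $\varepsilon$ times the full-load loss. Given reactive headroom and sufficiently inductive lines, it approaches the true optimum in polynomial time, even when voltage limits bind. Hardness results show that a relative error bound, a polynomial dependence on $\log(1/\varepsilon)$ and a zero margin are each impossible in general unless P = NP.

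## I. Introduction

Energy sharing lets the owners of small generators trade with one another. Su et al. [1] organized such trading in two layers: each community forms a lower-layer energy-sharing market (L-ESM), and an upper-layer market (U-ESM) sets base prices so that the communities' residual trades cancel.

Clearing this market on a real feeder is nonconvex for two reasons. A community's injection is a nonlinear function of the energy it shares, and voltages are nonlinear functions of the injections. Earlier work falls into three groups.

The first group reformulates the market. Liu, Su, Wang and Liu [2] derived the piecewise linear best response of an L-ESM and obtained a mixed-integer second-order cone program (MISOCP). Their Proposition 2 states that its conic relaxation is tight whenever reactive power is adjustable within an interval. Section V shows that this statement fails. Their revised paper [3] keeps the AC equalities and passes a nonconvex mixed-integer program to a global solver.

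The second group gives conditions under which the relaxation is exact [4]–[6], and approximation schemes that rely on such conditions [7]. These conditions restrict which injection or voltage bounds may be active. They also leave the market's integer variables in place.

The third group discretizes the nonconvex problem, whose feasibility version is NP-hard on trees [8]. The schemes of Bienstock and Muñoz [9] and of Dvijotham et al. [10] are the closest to ours. They return points that satisfy each constraint only up to a tolerance. Their cost is linear in $N$ for a fixed tolerance and bounded degree, but the residuals add up along a feeder. Keeping the accumulated error fixed requires a tolerance that shrinks with $N$, and linearity is then lost.

To our knowledge, no existing method clears this market with both exact feasibility and a polynomial running-time bound. We make two contributions.

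1. **Exactly feasible clearing in near-linear time.** Theorem 1 treats the unrelaxed problem, with reverse flows and two-sided limits, at a cost per bus that does not grow with the network. It needs no tightness condition and no mixed-integer solver. Theorem 2 shows that reactive headroom removes the voltage margin from the guarantee.

2. **Matching restrictions on the form of the guarantee.** Theorem 3 shows that the optimal values of both the clearing problem and the MISOCP are NP-hard to approximate within a factor $2^N$. It also shows that the margin and the polynomial dependence on $1/\varepsilon$ cannot be dropped.

We borrow three tools: the contraction argument for load flow [11], [12], balanced tree clusters in the style of top trees [13], and rounded dynamic programming on balanced decompositions, including the idea of varying the precision between levels (see, e.g., [14], [15]).

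Section II states the model, and Section III establishes its structural properties. Section IV presents the algorithm and its guarantees. Section V works through an example, and Section VI concludes.

## II. Market Description and Formulation

We use the model of [2], with the substation as a slack bus, as in [3]. A superscript $H$ denotes complex conjugation, and $t_+=\max(t,0)$.

**L-ESMs:** Bus $k\in\{1,\dots,N\}$ hosts a nonempty set $U_k$ of prosumers, and $M=\sum_k|U_k|$. Prosumer $m$ has net load $D_m$. It generates $p_m$, shares $x_m$, buys $p_m^+$ from the utility and sells $p_m^-$ to it. Following [1], [2], the equilibrium at base price $w_k^0$ is the solution of

$$
\begin{aligned}
\min\ &\sum_{m\in U_k}\Big(\tfrac{c_m}{2}p_m^2+b_mp_m+w_k^+p_m^+-w_k^-p_m^--w_k^0x_m+\tfrac{a_k}{2}x_m^2\Big)+\tfrac{a_k}{2}X_k^2\\
\text{s.t. }&D_m+x_m+p_m^-=p_m+p_m^+,\quad 0\le p_m\le\bar p_m,\quad p_m^\pm\ge0 .
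\end{aligned}\tag{1}
$$

Here $a_k,c_m>0$ and $0<b_m<w_k^-<w_k^+$. The uncleared energy is $X_k=\sum_m x_m$, and the active injection is $P_k=\sum_m(p_m-D_m)$.

**Network:** The buses form a tree rooted at the substation $0$, where $V_0=1$. Line $k$ joins bus $k$ to its parent and has impedance $z_k$, with $r_k=\operatorname{Re}z_k\ge0$. Let $T_k$ be the subtree at $k$, and let $\Pi_k$ be the set of lines between $k$ and $0$. Injected currents $J_k\in\mathbb C$ determine the line currents and voltages by

$$
I_k=\sum_{i\in T_k}J_i,\qquad V_k=1+\sum_{e\in\Pi_k}z_eI_e. \tag{2}
$$

**U-ESM:** The operator chooses base prices and reactive injections $Q_k$ to solve

$$
\begin{aligned}
\min\ &L=\sum_k r_k|I_k|^2\\
\text{s.t. }&(1),\ (2),\quad V_kJ_k^H=P_k+\mathrm jQ_k,\quad \sum_kX_k=0,\\
&\underline Q_k\le Q_k\le\bar Q_k,\quad \underline V_k\le|V_k|\le\bar V_k,\quad |I_k|\le\bar I_k .
\end{aligned}\tag{3}
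$$

We call a feasible point an *outcome* and write $L^*$ for the optimal loss.

With $v_k=|V_k|^2$, $l_k=|I_k|^2$ and $S_k=V_kI_k^H$, the network equations become

$$
\begin{gathered}
S_k=P_k+\mathrm jQ_k+\sum_{i\text{ child of }k}(S_i-z_il_i),\\
v_k-v_{\mathrm{parent}(k)}=2\operatorname{Re}(z_k^HS_k)-|z_k|^2l_k,\qquad |S_k|^2=l_kv_k .
\end{gathered}\tag{4}
$$

On a tree the two descriptions are equivalent [4]. The MISOCP of [2] relaxes the last equation to $|S_k|^2\le l_kv_k$. By the voltage equation, this is the same as $|S_k-z_kl_k|^2\le l_kv_{\mathrm{parent}(k)}$.

## III. Structural Properties of the Market and the Network

### A. The L-ESM response

The function $P_k(X_k)$ is due to [2]. We need a closed form for it and two further properties. For $m\in U_k$, define

$$
\underline y_m=\min\Big(\bar p_m,\frac{w_k^--b_m}{c_m}\Big)-D_m,\qquad 
\bar y_m=\min\Big(\bar p_m,\frac{w_k^+-b_m}{c_m}\Big)-D_m .
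$$

Let $[\,\cdot\,]_m$ denote projection onto $[\underline y_m,\bar y_m]$, and put $\bar X_k=|U_k|\max_m\max(|\underline y_m|,|\bar y_m|)$.

**Lemma 1.** In terms of the sharing price $w=w_k^0-a_kX_k$, which ranges over $\mathbb R$, the solution of (1) is

$$
\begin{aligned}
y_m&:=p_m-D_m=\Big[\frac{w-b_m-c_mD_m}{c_m+a_k}\Big]_m,\\
x_m&=y_m+\Big(\frac{w-w_k^+}{a_k}-\bar y_m\Big)_+-\Big(\underline y_m-\frac{w-w_k^-}{a_k}\Big)_+ .
\end{aligned}\tag{5}
$$

Every real $X_k$ is attained at some base price. The function $P_k(X_k)$ is nondecreasing and 1-Lipschitz, and it is constant on $(-\infty,-\bar X_k]$ and on $[\bar X_k,\infty)$. It can be built by sorting at most $4|U_k|$ numbers and scanning them once.

Appendix A contains the proof.

### B. Stability of the power flow

Fix ratings $\bar s_k>0$ such that $|P_k(X)+\mathrm jQ|\le\bar s_k$ for all $X\in\mathbb R$ and $Q\in[\underline Q_k,\bar Q_k]$. Fix an integer $K\ge1$ with $\bar X_k\le K\bar s_k$ for all $k$. Define

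$$
\bar S_k=\sum_{i\in T_k}\bar s_i,\qquad \bar S=\sum_k\bar s_k,\qquad \bar L=\sum_kr_k\bar S_k^2,\qquad \theta=\max_k\sum_{e\in\Pi_k}|z_e|\bar S_e .
$$

Thus $\bar L$ is the loss at full load and nominal voltage, and $\theta$ bounds the corresponding voltage drop.

**Assumption 1.** There are $\mu\in[\frac12,1]$ and $g\in(0,\frac12]$ such that $\theta\le(1-g)\mu^2$ and $\mu+g\le\underline V_k\le\bar V_k\le2$ for all $k$.

For limits of 0.93 and 1.07 p.u., such constants exist whenever $\theta<0.93^2\approx0.86$. The assumption is a worst-case form of a known criterion for a nonsingular power-flow Jacobian (see [6, Proposition 3.5]). It allows any flow directions and any active limits.

By (2), any two current vectors satisfy

$$
|J_k-J_k'|\le\delta\bar s_k\ \ \forall k\quad\Longrightarrow\quad |I_k-I_k'|\le\delta\bar S_k,\quad |V_k-V_k'|\le\delta\theta\le\delta\ \ \forall k. \tag{6}
$$

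Every outcome has $|J_k|\le2\bar s_k$, and hence $|I_k|\le2\bar S_k$. The next lemma adapts the contraction argument of [11], [12].

**Lemma 2.** Let Assumption 1 hold, and let $(J^\circ,I^\circ,V^\circ)$ satisfy (2) with all $|V_k^\circ|\ge\mu+g$. Suppose that $|s_k|\le\bar s_k$ and $|s_k-V_k^\circ (J_k^\circ)^H|\le\delta\bar s_k$ for all $k$, where $\delta\le g^2$. Then (2) has exactly one solution with $V_kJ_k^H=s_k$ and $|V_k|\ge\mu$ for all $k$. This solution is continuous in $s$, and

$$
|V_k-V_k^\circ|\le\delta/g,\qquad |I_k-I_k^\circ|\le5\delta\bar S_k/g .
$$

*Proof.* Let $\Phi(V)$ be the voltages that (2) assigns to the currents $(s_k/V_k)^H$. On the set where all $|V_k|\ge\mu$, (6) shows that $\Phi$ has Lipschitz constant $\theta/\mu^2\le1-g$ in the maximum norm. This gives uniqueness.

Also $\|\Phi(V^\circ)-V^\circ\|_\infty\le\theta\delta/\mu\le\delta$. So $\Phi$ maps the ball of radius $\delta/g\le g$ around $V^\circ$ into itself. The contraction principle gives existence and continuity. Finally,

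$$|J_k-J_k^\circ|\le\Big(\frac{\delta}{g\mu^2}+\frac\delta\mu\Big)\bar s_k\le\frac{5\delta}{g}\bar s_k,$$

and (6) bounds the line currents. ∎

### C. Rounding without accumulation

Rounding the flow at each bus of a feeder can accumulate $N$ errors. We instead evaluate (2) along a balanced hierarchy.

Add at most $N$ auxiliary buses so that the substation has one child and every bus has at most two. An auxiliary bus has zero line impedance and zero rating, and it carries no market and no limits.

A *cluster* is a connected set $C$ of non-root buses with a marked bus $\operatorname{bot}(C)\in C$, such that every bus outside $C$ with a parent in $C$ is a child of $\operatorname{bot}(C)$. Let $C^\downarrow$ be the set of descendants of $C$ that lie outside $C$. The *spine* of $C$ consists of the lines of the buses on the path from its highest bus to $\operatorname{bot}(C)$, both included. The total impedance of the spine is $\zeta_C$. The *rank* of $C$ is $\lfloor\log_2|C|\rfloor$.

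A *split* partitions $C$ into clusters $A$ and $B$, where the highest bus of $B$ is a child of $\operatorname{bot}(A)$. It has one of two types:

- $\chi=0$: $B^\downarrow=\emptyset$ and $\operatorname{bot}(C)=\operatorname{bot}(A)$.
- $\chi=1$: $B^\downarrow=C^\downarrow\ne\emptyset$ and $\operatorname{bot}(C)=\operatorname{bot}(B)$.

In both cases $A^\downarrow=B\cup C^\downarrow$.

**Lemma 3.** In $O(N\log N)$ operations, the set of all non-root buses can be split recursively into singletons so that each bus lies in at most nine clusters of each rank. In particular, at most $18N2^{-j}$ clusters have rank $j$.

This is a variant of the construction in [13]. Appendix B proves it.

Given currents $J_k$ and real numbers $\xi_k$, both zero at auxiliary buses, attach five quantities to each cluster. Four of them are

$$
J_C=\sum_{k\in C}J_k,\quad \Xi_C=\sum_{k\in C}\xi_k,\quad E_C=\sum_{e\in\operatorname{spine}(C)}z_e\sum_{k\in T_e\cap C}J_k,\quad H_C=\sum_{k\in C^\downarrow}J_k .
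$$

The fifth, $Y_C$, is the voltage at the parent of the highest bus of $C$.

The first three quantities equal $J_k,\xi_k,z_kJ_k$ at a singleton, and they propagate upward:

$$
J_C=J_A+J_B,\qquad \Xi_C=\Xi_A+\Xi_B,\qquad E_C=E_A+\zeta_AJ_B+\chi E_B. \tag{7}
$$

The last two equal $H=0$ and $Y=1$ at the top cluster, and they propagate downward:

$$
H_A=H_C+J_B,\quad H_B=\chi H_C,\quad Y_A=Y_C,\quad Y_B=Y_C+E_A+\zeta_A(H_C+J_B). \tag{8}
$$

At the singletons we recover

$$
I_k=J_k+H_{\{k\}},\qquad V_k=Y_{\{k\}}+z_kI_k. \tag{9}
$$

For any quantity $G$ in (7)–(9), define its *scale* $\mathfrak m(G)$ as its value when every $J_k$ and $\xi_k$ is replaced by $\bar s_k$ and every $z_e$ by $|z_e|$. For $\eta\in(0,1]$ and a cluster $C$ of rank $j$, set

$$
\eta_C=\frac{\eta}{30(j+1)^2}.
$$

The *rounded evaluation* performs the same computation with one change. Whenever it computes one of the five quantities $G$ of a cluster $C$, it rounds the real and imaginary parts to the nearest multiples of $\eta_C\mathfrak m(G)$. Quantities of scale zero are zero. The starting values $H=0$, $Y=1$ and the outputs (9) are not rounded. Tildes denote the results, and $\tilde\Xi$ denotes the value of $\tilde\Xi_C$ at the top cluster.

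**Lemma 4.** Every quantity satisfies $|\tilde G-G|\le\eta\,\mathfrak m(G)$. In particular, under Assumption 1,

$$
|\tilde I_k-I_k|\le\eta\bar S_k,\qquad|\tilde V_k-V_k|\le2\eta,\qquad\Big|\tilde\Xi-\sum_k\xi_k\Big|\le\eta\bar S .
$$

*Proof.* Each step has the form $G=\sum_i\lambda_iG_i$, with $\sum_i|\lambda_i|\mathfrak m(G_i)\le\mathfrak m(G)$. Let $e(G)$ be the largest sum of the precisions $\eta_C$ used along a dependency path ending at $G$. Induction over the steps gives $|\tilde G-G|\le e(G)\mathfrak m(G)$.

A dependency path climbs one chain of nested clusters and then descends another. It meets at most one rounding per cluster in each direction. By Lemma 3,

$$e(G)\le18\sum_{j\ge0}\frac{\eta}{30(j+1)^2}<\eta .$$

The three stated bounds follow from $\mathfrak m(I_k)=\bar S_k$, $\mathfrak m(V_k)\le1+\theta\le2$ and $\mathfrak m(\Xi)=\bar S$. ∎

**Remark 1.** The error does not depend on $N$. Fine grids occur only at high ranks, and the number of clusters decreases geometrically with the rank. This is why the total work will be linear.

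## IV. Market-Clearing Algorithm and Its Guarantees

An outcome is *$\varepsilon$-secure* if, for all $k$,

$$\underline V_k+\varepsilon\le|V_k|\le\bar V_k-\varepsilon,\qquad |I_k|\le\bar I_k-\varepsilon\bar S_k .$$

Let $L_\varepsilon^*$ be the infimum of the loss over such outcomes. For $0<\varepsilon\le g$, set $\eta=1/\lceil600/(\varepsilon g)\rceil$.

A *candidate* assigns to each original bus a pair

$$
\xi_k\in\eta\bar s_k\mathbb Z,\ \ |\xi_k|\le K\bar s_k,\qquad J_k\in\eta\bar s_k(\mathbb Z+\mathrm j\mathbb Z),\ \ |J_k|\le3\bar s_k .
$$

Its cost is $\tilde L=\sum_kr_k|\tilde I_k|^2$. It is *admissible* if its rounded evaluation passes three tests, in which $k$ ranges over the original buses.

- **(T1)** For all $k$, $\underline V_k+\varepsilon/2\le|\tilde V_k|\le\bar V_k-\varepsilon/2$ and $|\tilde I_k|\le\bar I_k-\varepsilon\bar S_k/2$.
- **(T2)** For all $k$, some $Q_k\in[\underline Q_k,\bar Q_k]$ satisfies $|P_k(\xi_k)+\mathrm jQ_k-\tilde V_kJ_k^H|\le12\eta\bar s_k$.
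- **(T3)** Either $|\tilde\Xi|\le2\eta\bar S$, or some $k$ has $\xi_k=-\operatorname{sign}(\tilde\Xi)K\bar s_k$.

In (T2) it suffices to try the point of the interval nearest to $\operatorname{Im}(\tilde V_kJ_k^H)$. The second case of (T3) identifies a saturated L-ESM, which can absorb the imbalance without changing its injection.

> **Algorithm 1: Clearing under exact AC power flow**
>
> 1. Build the functions $P_k$ (Lemma 1) and the hierarchy (Lemma 3).
> 2. Find an admissible candidate of least cost by dynamic programming over the hierarchy (Appendix C). If there is none, report that no $\varepsilon$-secure outcome exists.
> 3. Let $R=\sum_k\xi_k$. If $|R|\le3\eta\bar S$, set $X_k=\xi_k-R\bar s_k/\bar S$ for all $k$. Otherwise set $X_k=\xi_k-R$ at one bus given by (T3), and $X_k=\xi_k$ elsewhere.
> 4. Return base prices that induce these $X_k$, together with the $Q_k$ from (T2).

**Theorem 1.** Let Assumption 1 hold and let $0<\varepsilon\le g$. Algorithm 1 takes

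$$O\big(M\log M+NK^2(\varepsilon g)^{-14}\big)$$

arithmetic operations, with an absolute implied constant. It either reports correctly that no $\varepsilon$-secure outcome exists, or returns prices and reactive injections whose equilibrium and power flow satisfy every constraint of (3) exactly, with

$$L\le L_\varepsilon^*+\varepsilon\bar L .$$

Appendix C contains the proof. The power flow in question is the only one that meets the voltage limits, and iterating the map $\Phi$ of Lemma 2 computes it to any precision.

**Remark 2.** The proof uses the coefficients $r_k$ in $L$ only as nonnegative weights. A zero-impedance first line therefore accommodates an L-ESM at the substation and the upstream loss term of [3]. Omitting (T3) and the correction in Step 3 gives the same theorem for ordinary radial loss minimization with box constraints on the injections.

We next compare with $L^*$ itself. An outcome has *headroom $\sigma$* if, for every $k$:

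- $|I_k|\le\bar I_k-\sigma\bar S_k$;
- $Q_k\ge\underline Q_k+\sigma\bar s_k$ whenever $|V_k|>\bar V_k-\sigma$;
- $Q_k\le\bar Q_k-\sigma\bar s_k$ whenever $|V_k|<\underline V_k+\sigma$.

Upper and lower voltage limits may bind at any number of buses. The last two conditions are a quantitative, two-sided form of a property invoked in the proof of [2, Proposition 2].

**Theorem 2.** Let Assumption 1 hold and let $0<\sigma\le g$. Suppose that some optimal outcome has headroom $\sigma$, and that for all $k$

$$\bar V_k-\underline V_k\ge\sigma,\qquad \operatorname{Im}z_k\ge(\theta/\mu^2+\sigma)|z_k|>0 .$$

For $0<\varepsilon\le1$, define

$$
\Lambda=\frac{\bar S}{\min_k|z_k|\,(\min_k\bar s_k)^2},\qquad\nu=\frac{\varepsilon\sigma g}{50N},\qquad\tau=\frac{\nu^2}{2\Lambda}.
$$

Then Algorithm 1, run with $\tau$ in place of $\varepsilon$, returns an exactly feasible outcome with $L\le L^*+\varepsilon\bar L$. Its running time is polynomial in $M,K,\Lambda,1/g,1/\sigma$ and $1/\varepsilon$.

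Appendix D contains the proof. The last result explains why Theorem 1 has an additive error and a margin.

**Theorem 3.** Consider trees of depth two with four prosumers per L-ESM, $K=1$, and Assumption 1 satisfied with $\mu=1/2$ and $g=2/5$. Unless P = NP, no algorithm does any of the following on these instances.

(a) It approximates the optimal value of (3), or of the MISOCP, within a factor $2^N$ in polynomial time.

(b) It meets the guarantee of Theorem 1 in time polynomial in the input length and $\log(1/\varepsilon)$.

(c) It decides in polynomial time whether (3) is feasible, even when the current limits are redundant.

Appendix E contains the proof. Part (a) shows that the MISOCP of [2] is hard because of the market alone, since its network constraints are convex.

## V. Case Study

This example can be checked by hand.

### A. Setup

Two buses are attached directly to the substation, with $z_1=0.02+0.1\mathrm j$ and $z_2=0.05+0.05\mathrm j$. Both have $Q_k\in[0,0.1]$, $\bar I_k=2$ and $\underline V_k=0.93$. The upper voltage limits are $\bar V_1=1.01$ and $\bar V_2=1.07$.

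Each L-ESM has $a_k=1$, $w_k^-=2$ and $w_k^+=10$. Its two prosumers have $b_m=c_m=1$ and $(D_m,\bar p_m)=(6,3)$ and $(-3,1)$.

By (5), $P_k\in[-1,1]$, $P_k(-7)=0$, and $P_k(X)=1$ for $X\ge-4$. The balance $X_1+X_2=0$ therefore forces $\max(P_1,P_2)=1$. It permits both $P=(1,0)$ and $P=(0,1)$.

### B. The conic relaxation

If $P_1=1$, then (4) and the lower voltage limit give

$$v_1\ge1.04-0.0104\cdot\frac{1.01}{0.93^2}>1.027>\bar V_1^2 .$$

Every outcome therefore has $P_2=1$, and so $L\ge0.05/1.07^2>0.043$.

The MISOCP admits the point $P=(1,0)$, $Q=0$, $l=(2,0)$, $v=(1.0192,1)$, whose objective value is $0.04$. Hence none of its optimal solutions is tight, although the stated hypothesis of [2, Proposition 2] holds.

### C. The proposed algorithm

The choice $P=(0,1)$, $Q=0$ is feasible, with $v_2\approx1.095$ the larger root of $v^2-1.1v+0.005=0$. The two lines are electrically independent, so an optimal outcome has $P_1=Q_1=0$ and $V_1=1$. By (4), it also has $1.09\le v_2\le1.11$ and $|I_2|\le1$.

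With $\bar s_k=1.1$ we have $\theta<0.12$, so Assumption 1 holds with $\mu=1/2$ and $g=2/5$. The optimum is $0.01$-secure. For every $\varepsilon\le0.01$, Algorithm 1 therefore returns a feasible outcome with $L\le L^*+\varepsilon\bar L$.

## VI. Conclusion

Under a loading condition, a two-layer energy-sharing market can be cleared with exact AC feasibility and any fixed accuracy in near-linear time. This holds whether or not the conic relaxation is tight. The additive error and the security margin are unavoidable in general, and the conditions of Theorem 2 remove the voltage margin at polynomial cost.

These are worst-case complexity results for single-period radial networks. The exponent 14 and the implied constant are large, and we have not implemented the method or compared its speed with general-purpose solvers. Reducing the exponent and treating storage remain open.

## Appendix A: Proof of Lemma 1

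Fix $x_m$. Since $w_k^+>w_k^-$, the prosumer never buys and sells at the same time. Minimizing over $p_m$ gives $y_m=[x_m]_m$. The resulting cost $f_m(x_m)$ of generation and utility trades is convex. Its slope is $w_k^-$ below $\underline y_m$, is $c_m(x_m+D_m)+b_m$ between $\underline y_m$ and $\bar y_m$, and is $w_k^+$ above $\bar y_m$.

Problem (1) is now strictly convex in $x$. Its optimality condition is $w-a_kx_m\in\partial f_m(x_m)$, which has three cases.

- If $(w-w_k^-)/a_k<\underline y_m$, then $x_m=(w-w_k^-)/a_k$.
- If $(w-w_k^+)/a_k>\bar y_m$, then $x_m=(w-w_k^+)/a_k$.
- Otherwise $x_m=[(w-b_m-c_mD_m)/(c_m+a_k)]_m$.

The last projection equals $\underline y_m$ in the first case and $\bar y_m$ in the second. This proves (5).

Each $x_m(w)$ is continuous, nondecreasing and unbounded in both directions. So $X_k(w)$ takes every real value, and $w\mapsto w+a_kX_k(w)=w_k^0$ is a bijection of $\mathbb R$. Because $y_m=[x_m]_m$, the increments caused by raising $w$ satisfy $0\le\Delta P_k\le\Delta X_k$. Thus $P_k(X_k)$ is well defined, nondecreasing and 1-Lipschitz.

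If $X_k>\bar X_k$, some $x_i$ exceeds every $\bar y_m$. Then $x_i=(w-w_k^+)/a_k$, so all prosumers are in the second case and $P_k=\sum_m\bar y_m$. The case $X_k<-\bar X_k$ is symmetric, and continuity covers the endpoints.

Each prosumer contributes at most four breakpoints in $w$ to (5). After sorting, the slopes of $X_k(w)$ and $P_k(w)$ can be updated in constant time per breakpoint. ∎

## Appendix B: Proof of Lemma 3

We split in rounds. A round starts from a cluster $C$ of size $n\ge2$ that has the form $T_u$ or $T_u\setminus T_d$.

Choose a guide path starting at $u$. If $C=T_u$, the path always moves to a child with the largest subtree and ends at a leaf. If $C=T_u\setminus T_d$, it ends at the parent of $d$. Let $f$ be the lowest bus on the path with $|T_f\cap C|>n/2$, and let $f'$ be the next bus on the path, if there is one.

Make the following splits, skipping any that has an empty part.

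1. Separate $T_u\setminus T_f$ from $T_f\cap C$.
2. Separate $T_{f'}\cap C$ from the rest of $T_f\cap C$.
3. Separate $\{f\}$ from the subtree of its remaining child.

A cluster with descendants outside it has a forced bottom bus. For any other nonsingleton cluster, use the bottom bus of its upper part $A$. Each split then has one of the two permitted types, and each final piece is a singleton or has a form from which a new round can start.

The pieces $T_u\setminus T_f$, $T_{f'}\cap C$ and $\{f\}$ have at most $n/2$ buses. The remaining piece is a full subtree. If $C=T_u$, that subtree is no larger than $T_{f'}$. So two consecutive rounds at least halve the size.

A chain of nested clusters therefore meets a given rank in at most three rounds, and it contains at most three clusters split in each round. This gives the bound of nine. There are at most $2N$ buses, so at most $18N2^{-j}$ clusters have rank $j$. A round costs $O(n)$ operations, and each bus takes part in $O(\log N)$ rounds. ∎

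## Appendix C: Proof of Theorem 1

**1. A secure outcome yields an admissible candidate.** Let $(X',Q',J',I',V')$ be $\varepsilon$-secure, with loss $L'$. Let $\xi_k'$ be the projection of $X_k'$ onto $[-K\bar s_k,K\bar s_k]$. Lemma 1 gives $P_k(\xi_k')=P_k(X_k')$.

Round $\xi_k'$ and $J_k'$ to nearest grid points $\xi_k$ and $J_k$. Each moves by at most $\eta\bar s_k$, and the endpoints $\pm K\bar s_k$ are grid points. Since $|J_k'|\le2\bar s_k$, the result is a candidate. By (6) and Lemma 4,

$$
|\tilde V_k-V_k'|\le3\eta,\qquad|\tilde I_k-I_k'|\le2\eta\bar S_k,\qquad\Big|\tilde\Xi-\sum_k\xi_k'\Big|\le2\eta\bar S .
$$

This proves (T1). With $Q_k=Q_k'$, the mismatch in (T2) is at most

$$
|P_k(\xi_k)-P_k(\xi_k')|+|V_k'|\,|J_k'-J_k|+|V_k'-\tilde V_k|\,|J_k|\le(1+2+9)\eta\bar s_k .
$$

If $\tilde\Xi>2\eta\bar S$, then $\sum_k\xi_k'>0=\sum_kX_k'$. So $\xi_k'>X_k'$ for some $k$, which forces $\xi_k=\xi_k'=-K\bar s_k$. The opposite sign is symmetric, and (T3) follows.

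Finally, $|I_k'|\le2\bar S_k$ and $|\tilde I_k|\le3\bar S_k$, so

$$\tilde L\le L'+10\eta\bar L. \tag{10}$$

**2. An admissible candidate yields an exact outcome.** If $|R|>3\eta\bar S$, Lemma 4 shows that $|\tilde\Xi|>2\eta\bar S$ and that $\tilde\Xi$ has the sign of $R$. The bus required in Step 3 then exists. Subtracting $R$ moves it further into a region where $P_k$ is constant. If $|R|\le3\eta\bar S$, each $\xi_k$ moves by at most $3\eta\bar s_k$. In both cases,

$$\sum_kX_k=0,\qquad|P_k(X_k)-P_k(\xi_k)|\le3\eta\bar s_k .$$

Let $J^\circ$ be the candidate's currents, and let $I^\circ,V^\circ$ be given exactly by (2). By Lemma 4 and (T1), $|V_k^\circ|\ge\underline V_k+\varepsilon/2-2\eta\ge\mu+g$. For $s_k=P_k(X_k)+\mathrm jQ_k$, test (T2) gives

$$|s_k-V_k^\circ(J_k^\circ)^H|\le(3+12+6)\eta\bar s_k .$$

Since $21\eta\le g^2$, Lemma 2 provides an exact power flow with injections $s$. Together with Lemma 4, it gives

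$$|V_k-\tilde V_k|\le22\eta/g\le\varepsilon/2,\qquad|I_k-\tilde I_k|\le106\eta\bar S_k/g\le\varepsilon\bar S_k/2 .$$

By (T1), all limits hold. Again $|I_k|\le2\bar S_k$ and $|\tilde I_k|\le3\bar S_k$, so $L\le\tilde L+530\eta\bar L/g$.

For a candidate of least cost, (10) now gives $L\le L'+535\eta\bar L/g\le L'+\varepsilon\bar L$ for every $\varepsilon$-secure outcome.

**3. The dynamic program.** Fix the choices $(\xi_k,J_k)$ inside a cluster $C$. Their *summary* consists of $(\tilde J_C,\tilde E_C,\tilde\Xi_C)$ and two bits. The bits record whether some original bus of $C$ has $\xi_k=K\bar s_k$, and whether some has $\xi_k=-K\bar s_k$.

The summary depends only on the choices inside $C$. The values $\tilde I_k,\tilde V_k$ for $k\in C$ depend only on those choices and on the *input* $(\tilde H_C,\tilde Y_C)$.

For each summary and input, store the least value of $\sum_{k\in C}r_k|\tilde I_k|^2$ over choices that produce the summary and pass (T1) and (T2) inside $C$. The tables are filled as follows.

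- At a singleton, enumerate all choices and inputs.
- At a split $C=A\cup B$, enumerate a summary of $A$, a summary of $B$ and an input of $C$. The rounded forms of (7) and (8) determine the summary of $C$ and the inputs of $A$ and $B$, with the bits combined by disjunction. Add the two stored values and keep the minimum.

Once the enumerated data are fixed, the choices in $A$ and $B$ do not interact, so the recursion is exact. At the top cluster, use the input $(0,1)$ and minimize over the summaries that pass (T3). Backtracking recovers the candidate.

**4. Running time.** For a candidate, Lemma 4 bounds each rounded complex quantity by four times its scale, and each $\tilde\Xi_C$ by $K+1$ times its scale. Table entries outside these ranges are discarded.

A split enumerates $5+5+4=14$ real coordinates, two of which are $\Xi$ values. Since $\eta_A,\eta_B\ge\eta_C$, it costs $O(K^2\eta_C^{-14})$. The same bound covers a singleton once $P_k$ has been tabulated on its grid, which takes $O(|U_k|+K/\eta)$ operations. By Lemma 3, the total is

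$$
O\Big(NK^2\eta^{-14}\sum_{j\ge0}2^{-j}(j+1)^{28}\Big)=O(NK^2\eta^{-14}).
$$

The remaining work is $O(M\log M)$, since $M\ge N$.

For rational data, replace $|z_e|$ in the rounding steps by $\max(|\operatorname{Re}z_e|,|\operatorname{Im}z_e|)$. This shrinks each step by a factor of at most $\sqrt2$ and preserves all error bounds. Every number is then rational and of polynomial length. ∎

## Appendix D: Proof of Theorem 2

Let stars denote an optimal outcome with headroom $\sigma$. We keep its prices and adjust $Q$ to obtain a $\tau$-secure outcome.

Write $s_{\min}=\min_k\bar s_k$ and $\beta=\sigma g/10$. Since $s_{\min}\min_k|z_k|\le\theta\le1$, we have $\Lambda\ge1$. Hence $\tau\le\nu\le\min(\varepsilon,\sigma)/100$.

**1. A volt/var fixed point.** Let $\mathcal Q$ be the set of vectors $Q$ that respect the reactive limits and have $|Q_k-Q_k^*|\le\beta\bar s_k$ for all $k$. For $Q\in\mathcal Q$, Lemma 2 gives a power flow that is continuous in $Q$, with

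$$|V_k-V_k^*|\le\sigma/10,\qquad|I_k-I_k^*|\le\sigma\bar S_k/2. \tag{11}$$

Define a continuous droop curve $\phi_k$. It equals $1$ up to $\underline V_k+\tau$, equals $0$ on $[\underline V_k+2\tau,\bar V_k-2\tau]$, equals $-1$ from $\bar V_k-\tau$ onward, and is linear in between. Consider the map

$$Q\mapsto\big(Q_k^*+\beta\bar s_k\,\phi_k(|V_k(Q)|)\big)_k .$$

If $\phi_k<0$, then (11) gives $|V_k^*|>\bar V_k-\sigma$, so headroom permits the decrease in $Q_k$. The case $\phi_k>0$ is symmetric. The map therefore sends the box $\mathcal Q$ into itself, and Brouwer's theorem gives a fixed point.

Let $\Delta$ denote the difference between this fixed point and the starred outcome, and put $\mathcal E=\sum_e|z_e||\Delta I_e|^2$.

**2. An energy estimate.** By (2) and the Cauchy–Schwarz inequality,

$$|\Delta V_k|^2\le\theta\sum_{e\in\Pi_k}\frac{|z_e||\Delta I_e|^2}{\bar S_e}.$$

Multiplying by $\bar s_k$ and summing gives

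$$\sum_k\bar s_k|\Delta V_k|^2\le\theta\mathcal E. \tag{12}$$

Equation (2) also gives $\sum_k\Delta V_k(\Delta J_k)^H=\sum_ez_e|\Delta I_e|^2$. The active injections have not changed, so

$$\mathrm j\Delta Q_k=\Delta V_kJ_k^H+V_k^*(\Delta J_k)^H. \tag{13}$$

Multiply (13) by $\Delta V_k/V_k^*$, sum over $k$ and take imaginary parts. Using $|J_k/V_k^*|\le\bar s_k/\mu^2$ and (12), we obtain

$$
\sum_k\Delta Q_k\operatorname{Re}\frac{\Delta V_k}{V_k^*}\ \ge\ \sum_e\operatorname{Im}z_e\,|\Delta I_e|^2-\frac{\theta}{\mu^2}\mathcal E\ \ge\ \sigma\mathcal E. \tag{14}
$$

To bound the left side from above, write

$$\operatorname{Re}\frac{\Delta V_k}{V_k^*}=\frac{|V_k|^2-|V_k^*|^2-|\Delta V_k|^2}{2|V_k^*|^2}.$$

If $\Delta Q_k<0$, then $|V_k|>\bar V_k-2\tau\ge|V_k^*|-2\tau$. If $\Delta Q_k>0$, then $|V_k|<\underline V_k+2\tau\le\min(2,|V_k^*|+2\tau)$. In either case,

$$\Delta Q_k\big(|V_k|^2-|V_k^*|^2\big)\le8\tau|\Delta Q_k| .$$

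Since $|V_k^*|\ge\mu\ge1/2$ and $|\Delta Q_k|\le\beta\bar s_k$, inequality (12) bounds the left side of (14) by $16\tau\beta\bar S+\beta\mathcal E/2$. It follows that $\mathcal E\le32\tau\beta\bar S/\sigma\le2\tau\bar S$.

**3. Security and loss.** By the definition of $\tau$, every line has $|\Delta I_e|\le\nu s_{\min}$. Hence $|\Delta V_k|\le\nu$ and $|\Delta J_k|\le N\nu s_{\min}$. Equation (13) now gives

$$|\Delta Q_k|\le4N\nu\bar s_k<\beta\bar s_k .$$

No droop curve is saturated, so $\underline V_k+\tau<|V_k|<\bar V_k-\tau$. Together with (11), this shows that the outcome is $\tau$-secure. Its loss is at most $L^*+4\nu\bar L$. Theorem 1 therefore returns an outcome with

$$L\le L^*+(4\nu+\tau)\bar L\le L^*+\varepsilon\bar L .\qquad∎$$

## Appendix E: Proof of Theorem 3

Given positive integers $h_1,\dots,h_N$ with sum $h$, it is NP-hard to decide whether some subset sums to $h/3$. Indeed, append the items $2A$ and $5A$ to a PARTITION instance [16] of total $2A$. A subset of sum $3A$ must consist of the new item $2A$ and original items of sum $A$.

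Let $\Gamma\ge1$ be an integer, and put $\Omega=20\Gamma hN$.

**1. The L-ESMs.** Set $a_k=b_m=c_m=1$, $w_k^-=2$, $w_k^+=2+\Omega$ and $o_k=5(\Omega-4h_k)/8$.

Three prosumers have $\bar p_m=1$, so that $\underline y_m=\bar y_m=1-D_m$. Choose their loads to make these values

$$o_k-\Omega,\qquad o_k-\Omega+6h_k,\qquad o_k+3h_k .$$

The fourth has $\bar p_m=1+\Omega$, with its load chosen so that $[\underline y_m,\bar y_m]=[o_k-\Omega,o_k]$.

For $w=2+o_k+t$ with $|t|\le\Omega-6h_k$, formula (5) gives

$$P_k=t/2-h_k,\qquad X_k-P_k=t_++(t-6h_k)_+-(3h_k-t)_+ .$$

Since $P_k$ is monotone in $w$, every equilibrium with $|P_k|\le3\Gamma hN$ lies in this range. Eliminating $t$ shows that every such equilibrium satisfies

$$X_k=4P_k+\operatorname{dist}\big(P_k,\{-h_k,2h_k\}\big). \tag{15}$$

If the required subset exists, take $P_k=2h_k$ on it and $P_k=-h_k$ elsewhere. Then $\sum_kP_k=\sum_kX_k=0$. We call this the *subset dispatch*.

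Conversely, suppose that

$$\sum_kX_k=0,\qquad\Big|\sum_kP_k\Big|<\frac15,\qquad|P_k|\le3\Gamma h\quad(k\ge2). \tag{16}$$

Then $|P_1|\le3\Gamma hN$, so (15) holds at every bus. The distances in (15) sum to $-4\sum_kP_k$. Moving each $P_k$ to its nearest point of $\{-h_k,2h_k\}$ therefore gives an integer sum of absolute value at most $5|\sum_kP_k|<1$. This sum is zero, so the buses moved to $2h_k$ form the required subset.

**2. The network.** Attach bus 1 to the substation and all other buses to bus 1. For an integer $\rho\ge1$, put

$$\kappa=10^{-6}(\Omega N\rho)^{-2},\qquad z_1=\kappa\rho(1+\mathrm j),\qquad z_k=\kappa(1+\mathrm j)\quad(k\ge2).$$

All $\underline y_m$ and $\bar y_m$ lie in $[-\Omega,\Omega]$, and the reactive intervals will too. We may thus take $\bar s_k=5\Omega$ and $K=1$. The current limits $\bar I_k=3\bar S_k$ are redundant in (3).

We have $\theta\le15\kappa\Omega N\rho$, so $\theta^2\le\kappa/4000$. All voltage limits below lie in $[0.9,2]$, so Assumption 1 holds with the stated constants. By (6), every power flow with $Q=0$ and all $|V_k|\ge1/2$ satisfies

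$$|V_k-1|\le2\theta,\qquad|J_k-P_k|\le4\theta|P_k|. \tag{17}$$

Lemma 2, applied with $J^\circ=0$ and $\delta=1/50$, shows that the subset dispatch has such a power flow.

**3. Parts (a) and (b).** Take $\rho=500\Gamma h^2$, $Q_k\in[-\Omega,\Omega]$ and voltage limits $0.93$ and $1.07$.

By (17), the subset dispatch with $Q=0$ is $0.05$-secure and has $|I_1|\le8\theta h$. Its loss is at most

$$4\kappa(1+4\theta)^2h^2+64\kappa\rho\theta^2h^2\le5\kappa h^2 .$$

Now take any feasible point of the MISOCP with $L\le5\Gamma\kappa h^2$. For $k\ge2$,

$$P_k^2\le l_kv_k\le5\Gamma h^2\cdot1.07^2,$$

so $|P_k|\le3\Gamma h$. Also $l_1\le L/(\kappa\rho)\le1/100$. The cone constraint at the substation end of line 1 gives

$$\Big|\sum_kP_k-L\Big|=|\operatorname{Re}(S_1-z_1l_1)|\le\frac1{10}.$$

Since $L<1/10$, condition (16) holds.

So both optimal values are at most $5\kappa h^2$ if the subset exists, and both exceed $5\Gamma\kappa h^2$ otherwise. Taking $\Gamma=2^N$ keeps the data of polynomial length and proves (a).

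For (b), take $\Gamma=2$ and $\varepsilon=\min(0.05,\,5\kappa h^2/\bar L)$, so that $\log(1/\varepsilon)$ is polynomial in the input length. If the subset exists, an output meeting the guarantee of Theorem 1 has $L\le10\kappa h^2$. Rounding its injections as in Step 1 then reveals a subset, which can be checked directly.

**4. Part (c).** Take $\Gamma=\rho=1$ and fix $Q=0$. By (17) and (6), the voltages differ by at most $4\theta^2$ from those that (2) assigns to the currents $P_k$. The latter have the form $1+(1+\mathrm j)t$ with $t$ real and $|t|\le\theta$, and such a number has modulus within $\theta^2$ of $1+t$. Up to errors of at most $5\theta^2\le\kappa/800$, we therefore have

$$|V_1|=1+\kappa\sum_iP_i,\qquad|V_k|=1+\kappa\Big(P_k+\sum_iP_i\Big)\quad(k\ge2).$$

Impose the voltage limits $1\pm\kappa/10$ at bus 1 and $1\pm5\kappa h/2$ at the other buses. The subset dispatch meets these limits. Conversely, every outcome satisfies (16). Hence (3) is feasible exactly when the subset exists. ∎
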